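# Bradley–Manna–Sipma Ranking Functions of Dimension Two Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram and Genaim proved that deciding whether a linear-constraint loop has a Bradley–Manna–Sipma lexicographic ranking function with two components is NP-complete over the rationals and $\Sigma_2^P$-complete over the integers. We show that both lower bounds survive an almost maximal gap. For loops with $k$ paths and every fixed $0<\varepsilon<1$, it is NP-hard over the rationals, and $\Sigma_2^P$-hard over the integers, to distinguish loops for which two components suffice from loops that need more than $k^{1-\varepsilon}$. The reductions are deterministic and use no PCP theorem. They also apply to multiphase and to general lexicographic ranking functions.

For the Bradley–Manna–Sipma class we complement this with an algorithm. For every fixed $\delta>0$, dimension two can be distinguished from dimension above $\delta k$ in polynomial time, using an NP oracle in the integer case. Over the rationals, $\delta k$ cannot be replaced by $k/(\log k)^{2+\varepsilon}$, assuming the randomized exponential time hypothesis. Over the integers it cannot be replaced by any $o(k)$, assuming an analogous hypothesis for $\Sigma_2^P$.

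## 1 Introduction

A ranking function certifies that a loop terminates, by assigning to each state a value that descends in a well-founded order. When the loop is described by linear constraints, it is common to look for a tuple of affine functions that descends lexicographically. Such a tuple is a *lexicographic-linear ranking function* (LLRF), and its length is its *dimension*. Short tuples are desirable. The dimension determines the size of the template given to a constraint solver, and it affects the iteration bounds derived from the termination proof [1].

We consider loops given as a disjunction of $k$ *paths*, each a conjunction of linear constraints on the current and the next state. For example:

$$\mathcal Q_1=\{x\ge 0,\ x'\le x-1\},\qquad \mathcal Q_2=\{y\ge 0,\ y'\le y-1,\ x'\le x\}.$$

In the definition of Bradley, Manna and Sipma [7], each path is assigned a component that is non-negative and decreasing on it, and the earlier components must not increase on it. We call these tuples BMS-LLRFs. The loop above has the BMS-LLRF $\langle x,y\rangle$. The function $x$ cannot serve for $\mathcal Q_2$, where it has no lower bound. The function $y$ cannot come first, because $\mathcal Q_1$ may change it arbitrarily.

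Ben-Amram and Genaim [3] determined the complexity of this class. A loop that has a BMS-LLRF has one of dimension at most $k$, and over the rationals one can be found in polynomial time. Their main hardness result concerns the dimension: for fixed $d\ge2$, existence of a BMS-LLRF of dimension $d$ is NP-complete over $\mathbb Q$ and $\Sigma_2^P$-complete over $\mathbb Z$.

This leaves open whether one can find a reasonably short tuple when a very short one exists. Over $\mathbb Z$, the reduction of [3] only separates dimension two from dimension three. Over $\mathbb Q$, it identifies the minimum dimension with the chromatic number of a 3-uniform hypergraph. As observed in [3], this excludes an approximation ratio of $k^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, but the optimum in those instances grows with $k$. For optimum two, the known coloring results give NP-hardness of constant gaps [8] and quasi-NP-hardness of gaps $(\log k)^{\Omega(1)}$ [6]. That route cannot go beyond $\tilde O(k^{1/5})$, since this many colors can be achieved in polynomial time [14].

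We prove that the trivial bound $k$ is nearly the best one can guarantee, even when the optimum is two.

**Main Theorem.** *Fix $0<\varepsilon<1$. Given a loop with $k$ paths that has a BMS-LLRF, it is NP-hard over $\mathbb Q$, and $\Sigma_2^P$-hard over $\mathbb Z$, to distinguish the following cases:*

- *the loop has a BMS-LLRF of dimension two;*
- *every LLRF of the loop has dimension greater than $k^{1-\varepsilon}$.*

The second case refers to general LLRFs [15], in which different transitions of one path may use different components. The pair constructed in the first case is also a multiphase ranking function. The theorem therefore holds for all three classes. As in [3], the number of variables is not bounded, and gaps are measured in the number of paths.

We also locate more precisely the point where the problem becomes tractable. Table 1 collects the results.

| | over $\mathbb Q$ | over $\mathbb Z$ |
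|---|---|---|
| Known hardness [3, 6, 8] | constant $h$: NP-hard; $h=(\log k)^{\Omega(1)}$: quasi-NP-hard | $h=2$: $\Sigma_2^P$-hard |
| New hardness | $h=k^{1-\varepsilon}$: NP-hard | $h=k^{1-\varepsilon}$: $\Sigma_2^P$-hard |
| New, under the hypotheses of Sect. 2 | $h=k/(\log k)^{2+\varepsilon}$: not in P | $h=o(k)$: not in $\mathrm P^{\mathrm{NP}}$ |
| New algorithm | $h=\delta k$: in P | $h=\delta k$: in $\mathrm P^{\mathrm{NP}}$ |

**Table 1.** Distinguishing BMS dimension two from BMS dimension above $h(k)$. The constants $\varepsilon,\delta>0$ can be arbitrarily small.

## 2 Preliminaries

**Loops.** Let $\mathbb D$ be $\mathbb Q$ or $\mathbb Z$. A *multipath linear-constraint loop* in $N$ variables consists of paths $\mathcal Q_1,\dots,\mathcal Q_k$. Each is a finite system of non-strict linear inequalities in $\mathbf x,\mathbf x'$, with rational coefficients. The *transitions* of a path are its solutions in $\mathbb D^{2N}$, and we identify a path with this set. A variable that does not occur in a path is unconstrained there. For an affine function $\rho$ with rational coefficients, put $\Delta\rho=\rho(\mathbf x)-\rho(\mathbf x')$.

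**Ranking Functions.** Given a tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions, a transition is *ranked at position $i$* if

$$\rho_i(\mathbf x)\ge0,\qquad \Delta\rho_i\ge1,\qquad \Delta\rho_j\ge 0\ \text{ for all } j<i .$$

**Definition 1.** The tuple is

- an *LLRF* [15, 4] if every transition is ranked at some position;
- a *BMS-LLRF* [7] if for every path there is a position at which all its transitions are ranked;
- a *multiphase ranking function* (MΦRF) [4] if every transition has an index $i$ with $\rho_i(\mathbf x)\ge0$, $\Delta\rho_j\ge1$ for $j\le i$, and $\rho_j(\mathbf x)\le0$ for $j<i$.

Every BMS-LLRF and every MΦRF is an LLRF. We call an LLRF *strong* if it is both a BMS-LLRF and an MΦRF.

**Definition 2.** An instance of the promise problem $\mathrm{Gap}(h,\mathbb D)$ is a loop over $\mathbb D$ with $k$ paths, where $h(k)\ge2$, that has a strong LLRF of dimension $k$. It is a *yes*-instance if it has a strong LLRF of dimension two. It is a *no*-instance if all its LLRFs have dimension greater than $h(k)$.

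**Complexity.** Hardness refers to deterministic polynomial-time many-one reductions. We reduce from 3SAT, and from the $\Sigma_2^P$-complete problem [20] of evaluating sentences

$$\exists X\in\{0,1\}^n\ \ \forall Y\ \ \neg\phi(X,Y),\tag{$\star$}$$

where $Y$ is a tuple of Boolean variables and $\phi$ is in 3CNF. By adding unused variables, we may assume that $n$ exceeds any given constant. The size $|\phi|$ includes the list of variables.

The following two hypotheses are used only for the third row of Table 1.

- *Randomized ETH* (cf. [13]): for some $\eta>0$, no bounded-error randomized algorithm decides $n$-variable 3SAT in time $2^{\eta n}|\phi|^{O(1)}$.
- *$\Sigma_2$-ETH*: for some $\eta>0$, no deterministic algorithm with a SAT oracle evaluates $(\star)$ in time $2^{\eta n}|\phi|^{O(1)}$. Here $n$ counts only the existential variables.

## 3 Synthesis of Shorter BMS-LLRFs

We begin with the algorithm against which the lower bounds are to be compared.

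**Theorem 1.** *Fix $d\ge 1$ and $\delta>0$. There is a polynomial-time algorithm that, given a rational loop with $k$ paths and a minimum BMS dimension of at most $d$, finds a BMS-LLRF of dimension at most $\max(d,\delta k)$. For integer loops, the assignment of paths to the components of such a BMS-LLRF can be found in polynomial time with an NP oracle. On other inputs the algorithm returns a valid answer or reports failure. In particular, $\mathrm{Gap}(\delta k,\mathbb Q)$ is in P and $\mathrm{Gap}(\delta k,\mathbb Z)$ is in $\mathrm P^{\mathrm{NP}}$.*

*Proof.* For sets of paths $T\subseteq S$, call $T$ *removable from $S$* if some affine $\rho$ satisfies $\Delta\rho\ge0$ on the paths of $S$, and $\rho\ge 0$, $\Delta\rho\ge1$ on those of $T$. Subsets of removable sets are removable. A sequence of removals that exhausts the paths gives a BMS-LLRF with one component per removal.

Over $\mathbb Q$, Farkas' lemma turns removability into a linear program, which also supplies $\rho$. Over $\mathbb Z$, removability is in coNP; this is the oracle query used in [3, Sect. 6]. (The generators of the integer hulls have polynomial size and impose linear conditions on the $N+1$ coefficients of $\rho$. If these conditions are inconsistent, so are some $N+2$ of them. See [3, App. A].)

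Let $c=\lceil 2/\delta\rceil$, and define $\mathrm{Search}(S,j)$ as follows.

1. If $S$ is empty, succeed.
2. If some $c$-element set $T$ is removable from $S$, remove one such set and return the result of $\mathrm{Search}(S\setminus T,j)$.
3. Otherwise, if $j>0$, try $\mathrm{Search}(S\setminus T,j-1)$ for every nonempty removable $T$. Fail if $j=0$ or if all attempts fail.

We call it with all the paths and $j=d$. In Step 3, every removable set has fewer than $c$ elements. A branch of the recursion has length at most $k$ and splits at most $d$ times, so there are $k^{O(cd)}$ queries. A successful branch makes at most $k/c+d$ removals.

We show by induction on $|S|$ that the call succeeds whenever $S$ has a BMS-LLRF of dimension at most $j$. In Step 2, the same tuple is valid for $S\setminus T$. In Step 3, let $i$ be the first position assigned to a path of $S$, and let $T$ consist of the paths assigned to $i$. Then $T$ is removable, and the components after position $i$ form a BMS-LLRF for $S\setminus T$.

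If $k\ge 2d/\delta$, then $k/c+d\le\delta k$. For smaller $k$, we try all ordered partitions of the paths. ∎

## 4 The Dimension of Loops Built from Tests

Both reductions use one construction, which separates the reasoning about ranking functions from the encoding of formulas. Let $E$ be a set of $k$ *labels*.

**Definition 3.** A *test* on $E$ is a system $A(\mathbf a,\mathbf y)$ of linear inequalities in unknowns $\mathbf a=(a_e)_{e\in E}$ and auxiliary unknowns $\mathbf y$, all ranging over $\mathbb D$. For $T\subseteq E$:

- $A$ *accepts* $T$ if every solution satisfies $\sum_{e\notin T}a_e\ge1$;
- $A$ *rejects* $T$ if some solution has $a_e=0$ for all $e\notin T$.

Thus a solution is an objection to any set that contains its support.

Given tests $A(\mathbf a,\mathbf y)$ and $B(\mathbf b,\mathbf z)$ on $E$ with disjoint unknowns, we define a loop $\mathcal T(A,B)$. Its variables are $\mathbf a,\mathbf y,\mathbf b,\mathbf z$, together with $u_f,v_f$ for $f\in E$. For each $e\in E$ it has a path $\mathcal Q_e$, given by

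$$
\begin{aligned}
&u_f\ge0 &&\text{for all } f\ne e,\\
&u'_f\le u_f+1-(k+1)a'_f &&\text{for all } f,\\
&v_f\ge0 &&\text{for all } f,\\
&v'_f\le v_f+1-(k+1)b'_f &&\text{for all } f\ne e,\\
&A(\mathbf a',\mathbf y'),\quad B(\mathbf b',\mathbf z').
\end{aligned}
$$

In $\mathcal Q_e$, the variable $u_e$ has no lower bound and $v_e$ changes arbitrarily. These are the two effects seen in the example of Sect. 1.

**Lemma 1.** *(i) If $A$ accepts every singleton, then $\mathcal T(A,B)$ has a strong LLRF of dimension $k$.*

*(ii) If $A$ accepts $S$ and $B$ accepts $E\setminus S$, then it has a strong LLRF of dimension two.*

*Proof.* For a set $S$ accepted by $A$, put $\rho_S=\sum_{f\notin S}u_f$. Every transition of the loop satisfies

$$\Delta\rho_S\ \ge\ (k+1)\sum_{f\notin S}a'_f-k\ \ge\ 1,$$

and $\rho_S\ge0$ on $\mathcal Q_e$ for $e\in S$.

For (i), list the functions $\rho_{\{e\}}$ in any order. Assigning $\mathcal Q_e$ to $\rho_{\{e\}}$ shows that this is a BMS-LLRF. Choosing the first non-negative component at each transition shows that it is an MΦRF.

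For (ii), put $\sigma=\sum_{f\in S}v_f$. On $\mathcal Q_e$ with $e\notin S$ we have $\sigma\ge0$ and $\Delta\sigma\ge(k+1)\sum_{f\in S}b'_f-k\ge1$. So $\langle\rho_S,\sigma\rangle$ is a BMS-LLRF. It is also an MΦRF, since a transition with $\rho_S(\mathbf x)<0$ belongs to some $\mathcal Q_e$ with $e\notin S$. ∎

The next lemma gives a lower bound for arbitrary LLRFs.

**Lemma 2.** *Let $d\ge0$, and suppose that $A$ rejects $E$. Suppose also that whenever $0\le j\le d$ and none of $Z_1,\dots,Z_j\subseteq E$ is rejected by $A$, the set $E\setminus(Z_1\cup\dots\cup Z_j)$ is nonempty and is rejected by $B$. Then every LLRF of $\mathcal T(A,B)$ has dimension greater than $d$.*

*Proof.* Both tests reject $E$, so both have solutions, and every path is nonempty. Suppose that $\langle\rho_1,\dots,\rho_{d'}\rangle$ is an LLRF with $d'\le d$. A constant component ranks nothing and can be deleted, so assume that there is none.

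Let $Z_i$ be the set of labels $e$ such that $u_e$ has coefficient zero in $\rho_i$, and put $U_j=E\setminus(Z_1\cup\dots\cup Z_j)$. Consider the statement

> $(\mathrm H_j)$ For every $i\le j$, all coefficients of the variables $u_f$ in $\rho_i$ are non-negative, and $A$ does not reject $Z_i$.

The statement $(\mathrm H_0)$ is vacuous. We show that, for $j\le d'$, the statement $(\mathrm H_j)$ implies both $j<d'$ and $(\mathrm H_{j+1})$. This gives a contradiction at $j=d'$.

Assume $(\mathrm H_j)$. Then $U_j$ is nonempty and is rejected by $B$. Take $e\in U_j$ and any transition of $\mathcal Q_e$, and subtract the same large integer from $u_e$ and $u'_e$. The result is again a transition of $\mathcal Q_e$, with the same values of all $\Delta\rho_i$. The coefficient of $u_e$ is positive in each of $\rho_1,\dots,\rho_j$, so these functions are negative at its source. It is therefore ranked at a position after $j$. It follows that $j<d'$, and that $\rho=\rho_{j+1}$ satisfies

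$$\Delta\rho\ge0\quad\text{on all of }\mathcal Q_e,\text{ for every }e\in U_j.\tag{1}$$

Let $\nu_f$ and $\mu_f$ be the coefficients of $u_f$ and $v_f$ in $\rho$. We draw three consequences from (1).

- The unprimed variables $\mathbf a,\mathbf y,\mathbf b,\mathbf z$ are unconstrained, so they do not occur in $\rho$.
- Each $u'_f$ and $v'_f$ can be lowered arbitrarily, so $\nu_f,\mu_f\ge0$.
- The variable $v'_e$ is unconstrained in $\mathcal Q_e$, so $\mu_e=0$ for $e\in U_j$.

Suppose that $A$ rejects $Z_{j+1}$. Choose a solution $(\mathbf a',\mathbf y')$ of $A$ with $\mathbf a'$ supported in $Z_{j+1}$, and a solution $(\mathbf b',\mathbf z')$ of $B$ with $\mathbf b'$ supported in $U_j$. Then $\nu_fa'_f=\mu_fb'_f=0$ for all $f$. Set all unprimed variables to zero, and put

$$u'_f=1-(k+1)a'_f,\qquad v'_f=1-(k+1)b'_f\qquad(f\in E).$$

This transition belongs to every path. On it, $\Delta\rho=-\sum_f(\nu_f+\mu_f)$, which is negative because $\rho$ is not constant. This contradicts (1), and proves $(\mathrm H_{j+1})$. All transitions used in the argument are integral when $\mathbb D=\mathbb Z$. ∎

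## 5 Complexity of $\mathrm{Gap}(h,\mathbb Q)$

**Theorem 2.** *Fix $0<\varepsilon<1$.*

*(a) $\mathrm{Gap}(k^{1-\varepsilon},\mathbb Q)$ is NP-hard.*

*(b) Under randomized ETH, $\mathrm{Gap}(k/(\log k)^{2+\varepsilon},\mathbb Q)$ has no polynomial-time algorithm.*

We encode a truth assignment by the values of many linear forms, and a label asserts that one form has one particular value. The forms are chosen so that a small fraction of them nearly determines the assignment. If the formula is unsatisfiable, assertions about that many forms can be refuted by a low-degree polynomial identity. These identities will be the solutions of test $A$.

**Definition 4.** Let $1\le c<L$ and $H\ge1$. An *$(L,H,c,s)$-family* in dimension $n$ is a sequence $g_1,\dots,g_L\in\mathbb N^n$ such that the entries of each vector sum to at most $H$, and any $c+1$ members with distinct indices have rank at least $n-s$ over $\mathbb Q$.

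**Proposition 1.** *Given a 3CNF formula $\phi$ in $n$ variables and an $(L,H,c,s)$-family in dimension $n$, one can construct a rational loop with $k=L(H+1)$ paths, in time polynomial in $k$, $|\phi|$ and $(n+1)^{s+3}$, with the following properties. It has a strong LLRF of dimension $k$. If $\phi$ is satisfiable, it has one of dimension two. Otherwise, all its LLRFs have dimension at least $L/c$.*

**Labels.** Let $E=\{1,\dots,L\}\times\{0,\dots,H\}$. The labels with a given first coordinate form a *block*. A set is *wide* if it meets more than $c$ blocks. For $e=(t,w)$ put $\ell_e(X)=g_t\cdot X-w$. For $\xi\in\{0,1\}^n$, the set

$$S(\xi)=\{e\in E:\ell_e(\xi)=0\}$$

has exactly one label in each block.

**Test $B$.** Its auxiliary unknowns are $z_1,\dots,z_L$. Its constraints are $\sum_tz_t=1$ and $b_{(t,w)}=z_t$ for all $(t,w)$. It accepts $E\setminus S(\xi)$ for every $\xi$, and it rejects every set that contains a whole block.

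**Test $A$.** We calculate in the ring $R=\mathbb Q[X_1,\dots,X_n]/(X_i^2-X_i:\ 1\le i\le n)$. Let $R_i$ be the subspace of multilinear polynomials of degree at most $i$, and let $M=\dim R_{s+2}$. For the $j$-th clause of $\phi$, let $\kappa_j\in R_3$ be the indicator of the assignments that falsify it.

The auxiliary unknowns are the coefficients of polynomials $P_e\in R_{s+2}$, one for each label, and $G_j\in R_s$, one for each clause. The constraints are

$$\sum_{e\in E}P_e\ell_e+\sum_jG_j\kappa_j=1\quad\text{in }R,\tag{2}$$

$$-a_e\le MH\,\alpha\le a_e\quad\text{for each } e\in E\text{ and each coefficient }\alpha\text{ of }P_e,\tag{3}$$

$$\sum_{f\ne e}a_f\ge1\quad\text{for each }e\in E.\tag{4}$$

Identity (2) stands for one linear equation per monomial of $R_{s+3}$. So the test can be written within the stated time.

**Lemma 3.** *$A$ accepts every singleton. If $\xi$ satisfies $\phi$, then $A$ accepts $S(\xi)$.*

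*Proof.* The first claim is (4). For the second, $|\ell_e(\xi)|\le H$ for all $e$, and (3) gives $|P_e(\xi)|\le a_e/H$. Evaluating (2) at $\xi$ yields

$$1=\sum_{e\notin S(\xi)}P_e(\xi)\ell_e(\xi)\le\sum_{e\notin S(\xi)}a_e.\qquad∎$$

**Lemma 4.** *If $\phi$ is unsatisfiable, then $A$ rejects every wide set $T$.*

*Proof.* Let $W\subseteq R_{s+3}$ be the span of all $P\ell_e$ with $P\in R_{s+2}$ and $e\in T$, and all $G\kappa_j$ with $G\in R_s$. It suffices to prove $1\in W$. Indeed, (2) then has a solution with $P_e=0$ outside $T$. Put $a_e=0$ outside $T$, and take $a_e$ large on $T$. This satisfies (3), and also (4) because $|T|\ge2$.

Suppose $1\notin W$. Then there is a linear functional $\Lambda$ on $R_{s+3}$ that vanishes on $W$ and has $\Lambda(1)=1$. We extract a satisfying assignment from it.

As $T$ is wide, the space

$$K=\{\zeta\in\mathbb Q^n: g_t\cdot\zeta=0\text{ for all }(t,w)\in T\}$$

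has dimension at most $s$. Choose a set $I$ of at most $s$ coordinates such that only the zero vector of $K$ vanishes on $I$. For $\beta\in\{0,1\}^I$, let $\chi_\beta\in R_s$ be the indicator of $X_I=\beta$. These indicators sum to $1$, so we can fix $\beta$ with $\Lambda(\chi_\beta)\ne0$. Define

$$\Lambda'(P)=\Lambda(\chi_\beta P)/\Lambda(\chi_\beta)\quad(P\in R_3),\qquad \xi_i=\Lambda'(X_i).$$

Then $\Lambda'(1)=1$, $\Lambda'(\kappa_j)=0$ for all $j$, and $\Lambda'(P\ell_e)=0$ for all $P\in R_2$ and $e\in T$.

Fix $P\in R_2$, and put $\zeta_i=\Lambda'(PX_i)-\Lambda'(P)\,\xi_i$ for $1\le i\le n$. For $e=(t,w)\in T$,

$$g_t\cdot\zeta=\Lambda'(P\ell_e)-\Lambda'(P)\Lambda'(\ell_e)=0,$$

so $\zeta\in K$. For $i\in I$ we have $\chi_\beta X_i=\beta_i\chi_\beta$, which gives $\xi_i=\beta_i$ and $\zeta_i=0$. Hence $\zeta=0$, that is,

$$\Lambda'(PX_i)=\Lambda'(P)\,\xi_i\qquad\text{for all }P\in R_2\text{ and all }i.$$

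Taking $P=X_i$ gives $\xi_i=\xi_i^2$, so $\xi\in\{0,1\}^n$. By induction on the degree of monomials, $\Lambda'(P)=P(\xi)$ for all $P\in R_3$. In particular $\kappa_j(\xi)=0$ for all $j$. So $\xi$ satisfies $\phi$, a contradiction. ∎

*Proof of Proposition 1.* Take the loop $\mathcal T(A,B)$. The two upper bounds follow from Lemmas 1 and 3.

Let $\phi$ be unsatisfiable. By Lemma 4, $A$ rejects $E$, and a set not rejected by $A$ meets at most $c$ blocks. The union of at most $d=\lceil L/c\rceil-1$ such sets misses a whole block. Its complement is therefore nonempty and rejected by $B$, and Lemma 2 applies. ∎

For part (a) we need an explicit family in which $s$ is constant, and $H$ and $c$ are small powers of $L$. We follow the method of Dvir and Lovett [10] and of Dvir, Kollár and Lovett [9]. It uses Bézout's inequality in the following form [12, Prop. 2.3]: if a collection of polynomials of degree at most $D$ in $r$ variables has finitely many common zeros over an algebraically closed field, then it has at most $D^r$.

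**Lemma 5.** *Let $n,r\ge2$, let $D$ be the $(nr)$-th prime, and let $p>D^r$ be prime. A $(p^r,\ n(p-1),\ D^r,\ r^2)$-family in dimension $n$ can be constructed in time polynomial in $p^r$.*

*Proof.* Arrange the first $nr$ primes as $\pi_{ij}$, for $1\le i\le n$ and $1\le j\le r$. Define $\gamma=(\gamma_1,\dots,\gamma_n)$ by

$$\gamma_i(t_1,\dots,t_r)=\sum_{j=1}^r t_j^{\pi_{ij}} .$$

For $t\in\mathbb F_p^r$, let $g_t\in\{0,\dots,p-1\}^n$ represent $\gamma(t)$. Take $T\subseteq\mathbb F_p^r$ with $|T|>D^r$, and put

$$U=\{\alpha\in\mathbb F_p^n:\alpha\cdot\gamma(t)=0\text{ for all }t\in T\}.$$

Rank over $\mathbb Q$ is at least rank modulo $p$, so it suffices to show $\dim U\le r^2$.

The common zero set of the polynomials $\alpha\cdot\gamma$, $\alpha\in U$, over $\overline{\mathbb F}_p$ contains $T$. By Bézout's inequality it is infinite, so it contains an irreducible curve $C$. Some coordinate function is non-constant on $C$, and therefore has a pole at some place of the function field of $C$. Fix this place. Let $J\neq\emptyset$ be the set of $j$ for which $t_j$ has a pole there, and let $o_j>0$ be its order.

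Consider coincidences among the numbers $\pi_{ij}o_j$, for $1\le i\le n$ and $j\in J$. There are none with the same $j$. For $j\ne j'$, the equation $\pi_{ij}o_j=\pi_{i'j'}o_{j'}$ says that $\pi_{i'j'}/\pi_{ij}$ is the reduced form of $o_j/o_{j'}$, which determines $i$ and $i'$. So each unordered pair $\{j,j'\}$ accounts for at most one coincidence. After discarding at most $r(r-1)$ values of $i$, we are left with a set $I$ such that the numbers $\pi_{ij}o_j$, for $i\in I$ and $j\in J$, are all distinct.

For $i\in I$, the function $\gamma_i$ thus has a pole of order exactly $\max_{j\in J}\pi_{ij}o_j$. These orders differ for different $i$, so the $\gamma_i$ with $i\in I$ are linearly independent on $C$. Hence no nonzero vector of $U$ is supported in $I$, and $\dim U\le n-|I|\le r^2$. ∎

*Proof of Theorem 2.* (a) Let $r=\lceil3/\varepsilon\rceil$, and apply Lemma 5 with $D^r<p\le2D^r$. Since $n\le D\le(nr)^2$ and $r$ is constant, the family and the loop of Proposition 1 are constructed in polynomial time. We have $k\le p^r\cdot np\le p^{r+2}$, and so

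$$L/c>p^{r-1}\ge k^{(r-1)/(r+2)}\ge k^{1-\varepsilon}.$$

(b) Choose $\theta<1$ with $\theta(2+\varepsilon)>2$. Put $r=\lceil n^\theta\rceil$ and $L=2^r$, and draw $g_1,\dots,g_L$ independently and uniformly from $\{0,1\}^n$.

There are at most $2^{n(2r+1)}$ subspaces of $\mathbb F_2^n$ of dimension $2r+1$. Any given $2n$ of the vectors are orthogonal to a given such subspace with probability $2^{-2n(2r+1)}$. There are at most $2^{2nr}$ choices of $2n$ indices. So, with probability at least $1-2^{-n}$, we obtain an $(L,n,2n-1,2r)$-family.

Proposition 1 then builds, in time $2^{O(r\log n)}|\phi|^{O(1)}=2^{o(n)}|\phi|^{O(1)}$, a loop with $\log k\ge n^\theta$. For large $n$,

$$L/c>k/(4n^2)\ge k/(\log k)^{2+\varepsilon}.$$

A polynomial-time algorithm for the gap problem would thus contradict randomized ETH. ∎

## 6 Complexity of $\mathrm{Gap}(h,\mathbb Z)$

**Theorem 3.** *(a) For fixed $0<\varepsilon<1$, $\mathrm{Gap}(k^{1-\varepsilon},\mathbb Z)$ is $\Sigma_2^P$-hard.*

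*(b) Under $\Sigma_2$-ETH, if $h(k)=o(k)$ and $h(k)\ge2$ for all large $k$, then no polynomial-time algorithm with an NP oracle solves $\mathrm{Gap}(h,\mathbb Z)$.*

Over the integers, a test can verify any NP property of a set of labels. In particular it can run a list-decoding algorithm, which leads to a tighter reduction.

**Proposition 2.** *Given a sentence $(\star)$, a prime $q$, and an integer $2\le m\le q$ with $q^m\ge2^n$, one can construct an integer loop with $k=q^2$ paths, in time bounded by a fixed polynomial in $q$ and $|\phi|$, with the following properties. It has a strong LLRF of dimension $k$. If $(\star)$ is true, it has one of dimension two. Otherwise, all its LLRFs have dimension greater than $k/(4m^2)$.*

**Labels.** Let $E=\mathbb F_q^2$. Read $\xi\in\{0,1\}^n$ as an integer, and use its $m$ digits in base $q$ as the coefficients of a polynomial $P_\xi$ of degree less than $m$ over $\mathbb F_q$. Put

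$$S(\xi)=\{(t,P_\xi(t)):t\in\mathbb F_q\}.$$

Call $\xi$ *refuted* if $\phi(\xi,Y)$ is satisfiable. Thus $(\star)$ is false exactly when every $\xi$ is refuted. Define two families of subsets of $E$:

$$
\begin{aligned}
\mathcal A&=\{T: |T|\ge m,\text{ and every }\xi\text{ with }T\subseteq S(\xi)\text{ is refuted}\},\\
\mathcal B&=\{U: |E\setminus U|\le k/(4m),\text{ and every }\xi\text{ with }U\cap S(\xi)=\emptyset\text{ is refuted}\}.
\end{aligned}
$$

**Lemma 6.** *In time polynomial in $q$ and $|\phi|$, one can construct tests $A$ and $B$ over $\mathbb Z$ whose solutions project, on $\mathbf a$ and $\mathbf b$ respectively, exactly onto the characteristic vectors of the members of $\mathcal A$ and $\mathcal B$.*

*Proof.* We first show that the assignments quantified in each definition can be listed in time polynomial in $q$. If $|T|\ge m$, at most one $\xi$ has $T\subseteq S(\xi)$, and it is found by interpolation.

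For $\mathcal B$ we use Sudan's argument [21]. Suppose $|E\setminus U|\le q^2/(4m)$. There are more than $q^2/(4m)$ monomials $t^iw^j$ with $0\le i\le q/2$ and $0\le j\le q/(2m)$. Linear algebra therefore gives a nonzero combination $F(t,w)$ of them that vanishes on $E\setminus U$.

If $S(\xi)$ is disjoint from $U$, then $F(t,P_\xi(t))$ vanishes on all of $\mathbb F_q$. Its degree is at most $q/2+(m-1)q/(2m)<q$, so it is the zero polynomial. Hence $w-P_\xi(t)$ divides $F$. There are at most $q$ such factors, and they can be found deterministically in time polynomial in $q$ [19]. We keep those that come from an assignment $\xi$ with $S(\xi)\cap U=\emptyset$.

Membership in either family is now certified by giving a satisfying $Y$ for each listed $\xi$. Convert the polynomial-time verifier into a Boolean circuit whose inputs are the characteristic vector and the certificate. Give each input and each gate an integer unknown between $0$ and $1$. Express a negation by $y=1-y_1$, and a conjunction by $y\le y_1$, $y\le y_2$, $y\ge y_1+y_2-1$. Requiring the output to be $1$ yields the test. ∎

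*Proof of Proposition 2.* Take the loop $\mathcal T(A,B)$. Every member of $\mathcal A$ has at least two elements, so $A$ accepts all singletons, and Lemma 1(i) applies.

Suppose that $(\star)$ is true, and let $\xi$ be unrefuted. Every member of $\mathcal A$ has an element outside $S(\xi)$, so $A$ accepts $S(\xi)$. Every member of $\mathcal B$ meets $S(\xi)$, so $B$ accepts $E\setminus S(\xi)$. Lemma 1(ii) applies.

Suppose that $(\star)$ is false. Then $A$ rejects every set with at least $m$ elements, including $E$. Also, $B$ rejects every set whose complement has at most $k/(4m)$ elements. A union of at most $d=\lfloor k/(4m^2)\rfloor$ sets not rejected by $A$ has at most $k/(4m)$ elements. By Lemma 2, every LLRF has dimension at least $d+1>k/(4m^2)$. ∎

*Proof of Theorem 3.* (a) Take $m=n$, and let $q$ be the least prime with $q\ge(2n)^{\lceil1/\varepsilon\rceil}$. Then $q$ is polynomial in $n$, and $k^\varepsilon\ge4n^2$. Hence $k/(4m^2)\ge k^{1-\varepsilon}$.

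(b) Suppose that such an algorithm exists. Fix $m\ge2$, and let $q$ be the least prime with $q\ge 2^{n/m}$. For large $n$ we have $q\ge m$ and $2\le h(k)\le k/(4m^2)$. Running the algorithm on the loop of Proposition 2 then evaluates $(\star)$ in time $(q+|\phi|)^C$, where $C$ does not depend on $m$. This is at most $2^{Cn/m}|\phi|^{O(1)}$. Bounded values of $n$ are handled with $2^n$ oracle calls. Since $m$ is arbitrary, $\Sigma_2$-ETH fails. ∎

Theorems 2(a) and 3(a) together prove the Main Theorem. They also have the following consequence.

**Corollary 1.** *Let $\mathcal C$ be the class of BMS-LLRFs, of MΦRFs, or of all LLRFs. Consider multipath loops that have a ranking function in $\mathcal C$.*

*(i) For each fixed $d\ge2$, deciding whether there is one of dimension at most $d$ is NP-hard over $\mathbb Q$ and $\Sigma_2^P$-hard over $\mathbb Z$.*

*(ii) For fixed $0<\varepsilon<1$, the minimum dimension over $\mathbb Q$ cannot be approximated within $k^{1-\varepsilon}$ in polynomial time, unless $\mathrm P=\mathrm{NP}$. Over $\mathbb Z$ this is impossible even with an NP oracle, unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^P$.*

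*Proof.* Each class contains the strong LLRFs and is contained in the LLRFs. In both reductions $k$ tends to infinity with $n$. For (i), use $k^{1-\varepsilon}\ge d$ for large $k$. For (ii), apply the theorems with $\varepsilon/2$, and use $2k^{1-\varepsilon}\le k^{1-\varepsilon/2}$ for large $k$. ∎

## 7 Related Work

The closest work is that of Ben-Amram and Genaim [3], whose two hardness theorems for bounded dimension are the BMS case of Corollary 1(i). Their integer reduction already uses missing lower bounds to keep paths apart, and arbitrarily changing variables to force an order. Section 4 builds on both devices. Their rational reduction transfers hardness from coloring 2-colorable 3-uniform hypergraphs. There, Dinur, Regev and Smyth [8] exclude any constant number of colors. Bhangale, Krishna Priya KM and Rubin-Toles [6] exclude $O((\log k)^{1/8})$ colors under quasi-polynomial reductions, and $O((\log k)^{1/4})$ under randomized ones.

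For the more restrictive LLRFs of Alias et al. [1], the minimum dimension over $\mathbb Q$ is computable in polynomial time. For single-path loops, MΦRFs and general LLRFs have the same power, and existence with bounded dimension is in P over $\mathbb Q$ and coNP-complete over $\mathbb Z$ [4]. Zhao, Zhao and Gan [23] recently showed that existence of an MΦRF for a single path, with no bound on the dimension, is coNP-complete. For multiple paths, template methods such as [16] rely on nonlinear constraint solving. The survey [5] covers the area.

Several of our tools come from elsewhere. Encoding the existential witness redundantly, to obtain $\Sigma_2^P$ gaps without PCPs, goes back to Umans [22]; see also Mossel and Umans [17]. Reed–Solomon tables with one coordinate for each point and value appear in recent hardness proofs for lattice problems, for instance [11]. Identity (2) is a Nullstellensatz refutation in the sense of Beame et al. [2], and the passage from $\Lambda$ to $\Lambda'$ is the conditioning step familiar from lift-and-project hierarchies. The families of Definition 4 are a form of subspace-evasive sets [18]. Lemma 5 adapts the use of sums of powers, coprime exponents and Bézout's inequality in [9, 10] to subspaces of constant codimension.

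## 8 Conclusion

Knowing that a loop has a two-component BMS-LLRF gives little help in finding a short one. Any constant factor can be saved over the bound $k$. Saving a factor $k^\varepsilon$ is NP-hard over the rationals and $\Sigma_2^P$-hard over the integers, even if the output may be a general LLRF.

For integer loops, Theorems 1 and 3(b) place the threshold for polynomial time with an NP oracle at $\Theta(k)$, assuming $\Sigma_2$-ETH. For rational loops, assuming randomized ETH, the range between $k/(\log k)^{2+\varepsilon}$ and $\delta k$ remains open. Our loops have more variables than paths, so the results also leave open how well the dimension can be approximated when the variables are few.

## References

1. C. Alias, A. Darte, P. Feautrier, L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. SAS 2010.
2. P. Beame, R. Impagliazzo, J. Krajíček, T. Pitassi, P. Pudlák. Lower bounds on Hilbert's Nullstellensatz and propositional proofs. *Proc. London Math. Soc.* 73, 1996.
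3. A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015. Full version: arXiv:1504.05018.
4. A. M. Ben-Amram, S. Genaim. On multiphase-linear ranking functions. CAV 2017. arXiv:1703.07547.
5. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.
6. A. Bhangale, Krishna Priya KM, S. Rubin-Toles. Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors. arXiv:2610.37869, 2026.
7. A. R. Bradley, Z. Manna, H. B. Sipma. Linear ranking with reachability. CAV 2005.
8. I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica* 25, 2005.
9. Z. Dvir, J. Kollár, S. Lovett. Variety evasive sets. arXiv:1203.4532, 2012.
10. Z. Dvir, S. Lovett. Subspace evasive sets. STOC 2012. arXiv:1110.5696.
11. I. M. Hair, A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.
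12. J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. STOC 1980.
13. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
14. M. Krivelevich, R. Nathaniel, B. Sudakov. Approximating coloring and maximum independent sets in 3-uniform hypergraphs. *J. Algorithms* 41, 2001.
15. D. Larraz, A. Oliveras, E. Rodríguez-Carbonell, A. Rubio. Proving termination of imperative programs using Max-SMT. FMCAD 2013.
16. J. Leike, M. Heizmann. Ranking templates for linear loops. TACAS 2014.
17. E. Mossel, C. Umans. On the complexity of approximating the VC dimension. *J. Comput. Syst. Sci.* 65, 2002.
18. P. Pudlák, V. Rödl. Pseudorandom sets and explicit constructions of Ramsey graphs. *Quaderni di Matematica* 13, 2004.
19. R. M. Roth, G. Ruckenstein. Efficient decoding of Reed–Solomon codes beyond half the minimum distance. *IEEE Trans. Inf. Theory* 46, 2000.
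20. L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
21. M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* 13, 1997.
22. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS 1999.
23. Y. Zhao, T. Zhao, T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.
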